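# Finding Local Minima in Decentralized Optimization with Near-Optimal Computation and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the computation and communication that $n$ nodes need to find an $(\epsilon,\epsilon_H)$-second-order stationary point of a stochastic nonconvex objective. Our gradient-based algorithm LADDER uses

$$\tilde O\Big(\frac{\epsilon^{-3}+\epsilon_H^{-5}}{n}+\frac{\epsilon^{-2}}{\sqrt n}+1\Big)\text{ gradients per node}\quad\text{and}\quad\tilde O\Big(\frac{\epsilon^{-7/4}+\epsilon_H^{-7/2}}{\sqrt{1-\lambda}}\Big)\text{ rounds}$$

on an undirected network with spectral gap $1-\lambda$. We prove matching worst-case lower bounds for arbitrary randomized algorithms. For $\epsilon_H=\sqrt\epsilon$ and $n\le\epsilon^{-2}$, this improves the guarantee of PEDESTAL from $\tilde O(\epsilon^{-3})$ to $\tilde O(\epsilon^{-3}/n)$ gradients per node, and from $\tilde O(\epsilon^{-9/4})$ to $\tilde O(\epsilon^{-7/4})$ rounds, under weaker assumptions.

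## 1 Introduction

In decentralized optimization, nodes with different data train one model by exchanging messages with their neighbors. A method is judged by two costs: the stochastic gradients evaluated at each node and the number of communication rounds. When the loss is nonconvex, a small gradient is a weak guarantee, because saddle points also have one.

PDGT (Tziotis et al. [2020]) escapes saddle points over a network using exact gradients. PEDESTAL (Xian and Huang [2023]) gives a non-asymptotic guarantee with stochastic gradients. That guarantee has three limitations.

(1) Its bound of $\tilde O(\epsilon^{-3})$ gradients per node does not decrease as nodes are added.

(2) It takes $\tilde O(\epsilon^{-9/4})$ communication rounds when $\epsilon_H=\sqrt\epsilon$. Accelerated methods with exact gradients take only $\tilde O(\epsilon^{-7/4})$ steps.

(3) Its main theorem states the rate $\tilde O(\epsilon^{-3}+\epsilon_H^{-5})$, but the proof covers $\epsilon_H\ge\sqrt\epsilon$. For general tolerances, its appendix obtains $\tilde O(\epsilon^{-3}+\epsilon\epsilon_H^{-8}+\epsilon^4\epsilon_H^{-11})$.

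Momentum saves rounds but amplifies noise, so the first two limitations need not be removable together. This leads to our question:

*Can a network divide the optimal stochastic workload among its nodes while communicating no more than it would need to with exact gradients?*

We show that it can, up to logarithmic factors. We consider the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim D_i}F_i(x,\xi),\tag{1}$$

with no similarity assumed between the $D_i$. A point $x$ is $(\epsilon,\epsilon_H)$-second-order stationary if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\epsilon_HI$. Our contributions are the following.

- LADDER attains both bounds in the abstract with high probability, for every $n$, $\epsilon$ and $\epsilon_H$. It needs only second moments of the noise, and only the global objective needs a Lipschitz Hessian.
- One noisy momentum recursion serves both to find negative curvature and to compute Newton steps. We show that it keeps the accelerated number of steps without increasing the order of the sample count.
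- On a ring, every randomized algorithm with polynomially many gradients needs $\Omega((\epsilon^{-7/4}+\epsilon_H^{-7/2})/\sqrt{1-\lambda})$ rounds. This holds even with exact gradients and unlimited message size.

## 2 Related Work

Table 1 compares the main guarantees.

### 2.1 Decentralized Algorithms for First-Order Optimality

Linear speedup for decentralized SGD goes back to Lian et al. [2017]. With variance reduction and the Chebyshev gossip of Scaman et al. [2017], Xin et al. [2021] reach a small gradient using $O(\epsilon^{-3}/n)$ samples per node and $\tilde O(\epsilon^{-2}/\sqrt{1-\lambda})$ rounds. Luo et al. [2022] treat finite sums and let only some nodes compute in each step, as we do. These works neither assume a Lipschitz Hessian nor control curvature.

### 2.2 Centralized Algorithms for Second-Order Optimality

With exact derivatives, $\tilde O(\epsilon^{-7/4})$ steps suffice for $\epsilon_H=\sqrt\epsilon$ (Carmon et al. [2018]). With stochastic derivatives, Fang et al. [2018] and Arjevani et al. [2020] obtain $\tilde O(\epsilon^{-3}+\epsilon^{-2}\epsilon_H^{-2}+\epsilon_H^{-5})$.

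Wu et al. remove the mixed term using Hessian-vector products (see Chen et al. [2026, Table 1]). Chen et al. [2026] extend their technique to full Hessians. Our dyadic gradient tracker, and its separate accounting of descent steps and randomly signed steps, are due to these two works. The results above count oracle calls on one machine.

### 2.3 Lower Bounds

D. Zhou [2026] and Zhang et al. [2026] show that a sequential method needs $\Omega(\epsilon^{-7/4})$ exact gradients to find a small gradient. Our communication bound builds on their block chains and on the large-multiplicity argument of Zhang et al. It splits the chain between distant nodes, as Scaman et al. [2017] do. We add a chain that has negative curvature even where its gradient is not small, which gives the term $\epsilon_H^{-7/2}$ for every $\epsilon$.

The terms of our gradient lower bound are known in related oracle models (Arjevani et al. [2020, 2023], Chen et al. [2026], Q. Zhou [2026]). We include a short proof for our model so that the upper and lower bounds concern the same class.

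| Name | Gradients per node | Rounds |
|---|---|---|
| Xin et al. (first-order only) | $\epsilon^{-3}/n$ | $\epsilon^{-2}$ |
| SPIDER-SFO$^+$ (Fang et al.) | $\epsilon^{-3}+\epsilon^{-2}\epsilon_H^{-2}+\epsilon_H^{-5}$ | centralized |
| Wu et al. (with Hessian-vector products) | $\epsilon^{-3}+\epsilon_H^{-5}$ | centralized |
| PEDESTAL, $\epsilon_H=\sqrt\epsilon$ | $\epsilon^{-3}$ | $\epsilon^{-9/4}$ |
| LADDER, $\epsilon_H=\sqrt\epsilon$ | $\epsilon^{-3}/n$ | $\epsilon^{-7/4}$ |
| LADDER and lower bound, any $\epsilon_H$ | $(\epsilon^{-3}+\epsilon_H^{-5})/n$ | $\epsilon^{-7/4}+\epsilon_H^{-7/2}$ |

Table 1: Leading terms, without logarithms or network factors. The last two rows take $n\le\epsilon^{-2}$.

## 3 Method

### 3.1 Algorithm

LADDER stands for Leapfrog Acceleration with Decentralized Dyadic Estimation and Rounding. The problem constants $\Delta,\sigma,L,\rho,\lambda$ are defined in Section 4.1, and $\delta\in(0,1)$ is the failure probability. The outer loop uses

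$$\gamma=\tfrac18\min\{\epsilon_H,\sqrt{\rho\epsilon},L\},\quad \kappa=\frac L\gamma,\quad r=\frac\gamma\rho,\quad \mu=\frac{\epsilon}{4r},\quad K=\Big\lceil\frac{100\Delta\rho^2}{\gamma^3}\Big\rceil,$$

$$B=n+\frac{\sigma^2}{\epsilon^2},\quad N=B+\frac{\sqrt B\,\Delta L}{\epsilon^2}+K\kappa^2,\quad J=\lfloor\log_2K\rfloor+2,\quad \Lambda=\Big\lceil16\ln\frac{3000K}\delta\Big\rceil .$$

The subroutines use

$$R=100\sqrt{\kappa d},\quad T=\lceil5\sqrt\kappa\ln R\rceil,\quad b_1=\lceil300^2\kappa T\rceil,$$

$$\beta=\frac1{1000TR},\quad \nu=\frac{L\beta}\rho,\quad \zeta=\min\Big\{\frac{\rho\nu^2}2,\frac\epsilon{96J},10^{-3}\Big\}.$$

**Averaging.** In $\mathrm{Avg}(z_1,\dots,z_n)$, node $i$ rounds $z_i$ coordinatewise to $hk_i$, where $h=\zeta/\sqrt d$ and $k_i\in\mathbb Z^d$. The nodes gossip the vectors $k_i$ for $t_g$ rounds, with $t_g$ specified in Section B.1. Each node multiplies its result by $n$, rounds to the nearest integer vector, and multiplies by $h/n$. A common random sign is obtained in the same way, as the parity of a sum of private fair bits.

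**Estimators.** Every call uses fresh samples.

- $\mathrm{Grad}(x;b)$ applies Avg to local means of $\lceil b/n\rceil$ stochastic gradients at $x$.
- In $\mathrm{Diff}(x,y;b)$, node $i$ draws a Poisson$(b/n)$ number of samples. Avg is applied to $z_i=\frac nb\sum_\xi(\nabla F_i(x,\xi)-\nabla F_i(y,\xi))$.
- $\mathrm{Grad}^*$ and $\mathrm{Diff}^*$ with accuracy $a$ compute $\Lambda$ independent estimates, with $b=1+\lfloor144\sigma^2/a^2\rfloor$ and $b=1+\lfloor144L^2\|x-y\|^2/a^2\rfloor$ respectively. Among balls centered at an estimate and containing more than half of the estimates, they select the smallest and return its center. Ties are broken by index.
- At the current point $x$, let $\mathrm{Prod}(w)=\frac{\|w\|}\nu\mathrm{Diff}(x+\nu w/\|w\|,x;b_1)$. Define $\mathrm{Prod}^*(w)$ likewise from $\mathrm{Diff}^*$ with accuracy $\gamma\nu/8$. Both equal zero at $w=0$.

**Momentum.** Given a vector $g$ and a shift $\alpha$, set $\eta=1/(L+\alpha)$ and $w_{-1}=0$, and iterate

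$$w_{t+1}=2w_t-w_{t-1}-\eta\big(g+\mathrm{Prod}(w_t)+\alpha w_t\big),\qquad 0\le t<T.\tag{2}$$

- **Search** takes $g=0$, $\alpha=2\gamma$ and $w_0=\mathrm{Avg}(z_1,\dots,z_n)$ with independent $z_i\sim\mathcal N(0,nI)$. It returns $w_t/\|w_t\|$ at the first $t\le T$ with $\|w_t\|\ge R$. If there is no such $t$, it returns nothing.
- **Solve**$(g)$ takes $\alpha=\mu$ and $w_0=0$. It returns $\bar w=\sum_{t<T}\frac{2(T-t)}{T(T+1)}w_t$.

For $k\ge1$, let $\pi(k)$ be $k$ with its lowest nonzero binary digit set to zero.

**Algorithm 1 (LADDER, executed on every node).** Make at most $\Lambda$ runs, each starting from $x_0$. A run performs the following steps for $k=0,\dots,K-1$.

1. Let $c_0=B$, and let $c_k=\min\{B,L^2\|x_k-x_{\pi(k)}\|^2/\epsilon^2\}$ for $k\ge1$. Abandon the run if $c_0+\dots+c_k>200JN$.
2. If $c_k=B$, set $g_k=\mathrm{Grad}^*(x_k)$. Otherwise set $g_k=g_{\pi(k)}+\mathrm{Diff}^*(x_k,x_{\pi(k)})$. Use accuracy $\epsilon/(16J)$.
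3. *Escaping phase.* Call Search $\Lambda$ times. Accept the first output $u$ with $\langle u,\mathrm{Prod}^*(u)\rangle\le-3\gamma/4$. If there is one, draw a common fair sign, set $x_{k+1}=x_k\pm ru$, and go to the next $k$.
4. *Descent phase.* Call Solve$(g_k)$ $\Lambda$ times. Accept the first output $w$ with $\|g_k+\mathrm{Prod}^*(w)+\mu w\|\le\mu\|w\|/8$. Abandon the run if there is none.
5. If $\|w\|\le r$, **return** $x_k+w$. Otherwise set $x_{k+1}=x_k+rw/\|w\|$.

If no run returns a point, return $x_0$.

### 3.2 Discussion

#### 3.2.1 Changing Phases

Xian and Huang avoid negative curvature subroutines because nodes may disagree about when to enter them. We prevent this by rounding: an approximate sum of integers determines the exact sum. All nodes then hold identical iterates and make identical decisions. No leader or shared seed is needed, and every gossip round is counted.

The price is a nested loop in which the nodes change phase together, unlike in PEDESTAL. The nodes must also know $n$ and a bound on $\lambda$.

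#### 3.2.2 Stepsize and Batchsize

Recursion (2) amplifies an error by about $\sqrt\kappa$ relative to the signal. Its $T$ noise terms are uncorrelated, so a network-wide batch of order $\kappa T$ controls them. One call therefore uses $\tilde O(\kappa^2)$ samples, the same order as a sequential method, in only $\tilde O(\sqrt\kappa)$ steps.

De Sa et al. [2017] observed this effect for PCA with an eigengap. Our analysis needs neither an eigengap nor noise that is linear in $w$. It adapts the coupling of Jin et al. [2017] to second moments.

Several other components are borrowed. Finite-difference curvature search with random signs follows Allen-Zhu and Li [2018]. Alternating it with regularized solves follows Carmon et al. [2018] and Royer et al. [2020]. The selection rule in the starred estimators is due to Nemirovski and Yudin (see Hsu and Sabato [2016]).

## 4 Convergence Analysis

### 4.1 Assumptions

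**Assumption 1.** *(Lower Bound)* $f(x_0)-\inf f\le\Delta$.

**Assumption 2.** *(Bounded Variance)* For all $i$ and $x$, $\mathbb E\nabla F_i(x,\xi)=\nabla f_i(x)$, and $\frac1n\sum_i\mathbb E\|\nabla F_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 3.** *(Mean-Squared Smoothness)* For all $x,y$, $\frac1n\sum_i\mathbb E\|\nabla F_i(x,\xi)-\nabla F_i(y,\xi)\|^2\le L^2\|x-y\|^2$.

**Assumption 4.** *(Lipschitz Hessian)* $\nabla^2f$ is $\rho$-Lipschitz in operator norm.

**Assumption 5.** *(Spectral Gap)* The gossip matrix $W$ is doubly stochastic, and $\lambda=\|W-\frac1n\mathbf 1\mathbf 1^T\|<1$.

These follow from the assumptions of PEDESTAL, which impose both Lipschitz conditions on every sample function.

Let $\tau_W=(1-\lambda)^{-1/2}$ if $W$ is symmetric, and $\tau_W=(1-\lambda)^{-1}$ otherwise. Let $G\ge\frac1n\sum_i\|\nabla f_i(x_0)\|$. The notation $\tilde O$ hides absolute constants and powers of logarithms of the parameters, including $d$, $n$, $G$ and $1/\delta$.

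### 4.2 Main Theorem

**Theorem 1.** *Let Assumptions 1 to 5 hold and let $\epsilon,\epsilon_H>0$. With probability at least $1-\delta$, all nodes in LADDER return the same $(\epsilon,\epsilon_H)$-second-order stationary point, each node evaluates*

$$\tilde O\Big(\frac Nn\Big)=\tilde O\Big(1+\frac{\Delta L}{\sqrt n\,\epsilon^2}+\frac1n\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\Delta L\sigma}{\epsilon^3}+\frac{L^2}{\gamma^2}+\frac{\Delta L^2\rho^2}{\gamma^5}\Big)\Big)$$

*stochastic gradients, and the number of rounds is*

$$\tilde O(\tau_WK\sqrt\kappa)=\tilde O\Big(\tau_W\Big(\sqrt{L/\gamma}+\frac{\Delta\sqrt L\rho^2}{\gamma^{7/2}}\Big)\Big).$$

*Each message is one vector in $\mathbb R^d$.*

For fixed problem constants and $\epsilon,\epsilon_H\le1$, we have $\gamma^{-1}=\Theta(\epsilon^{-1/2}+\epsilon_H^{-1})$. This gives the rates in the abstract.

The lower bounds allow much more general algorithms. Nodes may share randomness, compute without limit, and send arbitrary messages to their neighbors once per round. Node $i$ accesses its data only by evaluating $F_i(\cdot,\xi)$ and its gradient, at adaptively chosen points and on new or stored samples. An algorithm is *successful* in dimension $d$ if, on every instance satisfying Assumptions 1 to 4, a designated node outputs an $(\epsilon,\epsilon_H)$-second-order stationary point with probability at least $2/3$.

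**Theorem 2.** *(a) Let $K$ and $\kappa$ exceed a suitable absolute constant. Suppose that an undirected network contains two sets of at least $n/4$ nodes at distance $D\ge1$. For every $Q$ there is a dimension, polynomial in $Q$, $K$, $\kappa$ and $\rho\epsilon/\gamma^2$, in which every successful algorithm with at most $Q$ evaluations needs $\Omega(DK\sqrt\kappa)$ rounds. The hard instances are noiseless, and each $f_i$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian.*

*(b) Fix $\Delta,L,\rho,\sigma>0$ and let $\epsilon,\epsilon_H$ be sufficiently small. For every $n$ there is a dimension, polynomial in $n$, $1/\epsilon$ and $1/\epsilon_H$, in which every successful algorithm needs a per-node budget of*

$$\Omega\big((\epsilon^{-3}+\epsilon_H^{-5})/n+\epsilon^{-2}/\sqrt n+1\big)$$

*evaluations, however much it communicates.*

On a ring with weights $1/3$, we have $1-\lambda=\Theta(n^{-2})$, and opposite quarters are at distance $\Theta(n)=\Theta(\tau_W)$. Thus LADDER is near-optimal in both resources at once. For nonsymmetric $W$, we do not claim that the factor $\tau_W$ is optimal.

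## 5 Conclusion

Up to logarithmic factors, there is no worst-case trade-off between computation and communication when finding second-order stationary points over undirected networks. LADDER spreads the optimal number of stochastic gradients evenly over the nodes and uses no more rounds than exact gradients would require. The results are theoretical, and the constants and logarithms have not been optimized.

## References

Z. Allen-Zhu and Y. Li. Neon2: Finding local minima via first-order oracles. *NeurIPS*, 2018.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM Journal on Optimization*, 2018.

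Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026. We cite Wu et al. through this paper, where it is reference 9.

C. De Sa, B. He, I. Mitliagkas, C. Ré, and P. Xu. Accelerated stochastic power iteration. arXiv:1707.02670, 2017.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.

L. Luo, Y. Bai, L. Chen, Y. Liu, and H. Ye. On the complexity of decentralized smooth nonconvex finite-sum optimization. arXiv:2210.13931, 2022.

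C. Royer, M. O'Neill, and S. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. *Mathematical Programming*, 2020.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

I. Tziotis, C. Caramanis, and A. Mokhtari. Second order optimality in decentralized non-convex optimization via perturbed gradient tracking. *NeurIPS*, 2020.

W. Xian and H. Huang. Finding local minima efficiently in decentralized optimization. *NeurIPS*, 2023. Our comparisons refer to the submitted version.

R. Xin, S. Das, U. Khan, and S. Kar. A stochastic proximal gradient framework for decentralized non-convex composite optimization. Preprint, 2021.

H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

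D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

## A Proof of Theorem 1

### A.1 Notation

Write $\operatorname{rms}(X)=(\mathbb E\|X\|^2)^{1/2}$. Statements about a subroutine are conditional on the history before its call. Let $H$ be the Hessian of $f$ at the current point. Assumption 3 and Jensen's inequality give $\|H\|\le L$. With $s=3/\sqrt{b_1}$, the parameters satisfy

$$\kappa\ge8,\quad \epsilon\ge64\gamma r,\quad \mu\ge16\gamma,\quad T\ge28\sqrt\kappa,\quad \beta\le\frac{10^{-6}}\kappa,\quad \rho\nu\le10^{-6}\gamma,\quad s\sqrt{\kappa T}\le\frac1{100}.\tag{3}$$

In the *ideal process*, every call of Avg returns $\frac hn\sum_ik_i$ at every node. This vector is within $\zeta$ of $\bar z=\frac1n\sum_iz_i$.

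### A.2 Outline

We first remove the network from the analysis. All later lemmas concern the ideal process, and all six lemmas are proved in Section B.

**Lemma 1.** *(Exact Agreement) For some $t_g=\tilde O(\tau_W)$, LADDER coincides with the ideal process with probability at least $1-\delta/4$.*

**Lemma 2.** *(Gradient Noise) (a) Each $\mathrm{Grad}^*$ or $\mathrm{Diff}^*$ call meets its accuracy with probability at least $1-e^{-\Lambda/8}$. When the call inside $\mathrm{Prod}^*$ does so, $\|\mathrm{Prod}^*(w)-Hw\|\le\gamma\|w\|/4$.*

*(b) With $M=\eta(H+\alpha I)$, we have $\|M\|\le1$, and (2) can be written as*

$$w_{t+1}=(2I-M)w_t-w_{t-1}-\eta g+\omega_t(w_t)+e_t,\qquad\|e_t\|\le\beta\|w_t\|.\tag{4}$$

*The random map $\omega_t$ is independent of the past and satisfies $\omega_t(0)=0$, $\mathbb E\omega_t(w)=0$ and $\operatorname{rms}(\omega_t(w)-\omega_t(w'))\le s\|w-w'\|$.*

The next two lemmas analyze the two uses of this recursion.

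**Lemma 3.** *(Negative Curvature) If $\lambda_{\min}(H)\le-3\gamma$, then with probability at least $1/3$, Search returns a unit vector $u$ with $u^THu\le-\gamma$.*

**Lemma 4.** *(Newton Step) If $H\succeq-3\gamma I$, then with probability at least $3/4$, Solve$(g)$ returns $\bar w$ with $\|g+(H+\mu I)\bar w\|\le\mu\|\bar w\|/16$.*

An iteration has a *fault* if a $\mathrm{Grad}^*$ or $\mathrm{Diff}^*$ call misses its accuracy. It also has a fault if the hypothesis of Lemma 3 or 4 holds but all $\Lambda$ corresponding calls miss the conclusion.

Each of these events has conditional probability at most $e^{-\Lambda/8}$, and there are at most $5\Lambda^2K$ of them over all runs. Since $\Lambda^2e^{-\Lambda/16}\le139$, the probability of any fault is at most $695Ke^{-\Lambda/16}\le\delta/4$.

**Lemma 5.** *(Descent) Suppose no fault has occurred in the current run. Then Step 4 does not abandon the run, and a point returned in Step 5 is $(\epsilon,\epsilon_H)$-second-order stationary. A descent step decreases $f$ by at least $\epsilon r/16$. An escaping step decreases $f$ by at least $\gamma r^2/12$ in expectation over its sign.*

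**Lemma 6.** *(Termination) With probability at least $3/4$, a run either returns a point or has a fault.*

Runs use fresh randomness. Hence the ideal process returns a correct point except with probability $\delta/4+4^{-\Lambda}\le\delta/2$. It remains to count the costs.

*Communication.* There are at most $C_{\rm avg}=5\Lambda^2K(T+\Lambda)=\tilde O(K\sqrt\kappa)$ calls of Avg, each taking $t_g$ rounds.

*Gradients.* Charge $b$ to a Diff call and $n+b$ to a Grad call. In one run:

- Step 1 limits the charge of Step 2 to $O(\Lambda(K+J^3N))$.
- The momentum recursions are charged at most $2\Lambda KTb_1=\tilde O(K\kappa^2)$.
- The acceptance tests are charged $O(\Lambda^2K\kappa^2)$.

The total charge over all runs is therefore at most a deterministic $\bar N=\tilde O(N)$. Each node uses at most $\bar N/n$ gradients in Grad calls.

Let $X_i$ count the samples drawn so far by node $i$ in Diff calls. By the Poisson moment generating function, $\exp(X_i-(e-1)\sum b/n)$ is a martingale, where the sum is over those calls. Markov's inequality and a union bound give $X_i\le2\bar N/n+\ln(4n/\delta)$ for all $i$, except with probability $\delta/4$. Each sample costs two gradients, and $N\ge n$. Together with Lemma 1, this proves Theorem 1. □

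## B Proof of Lemmas

### B.1 Proof of Lemma 1

Every query of the ideal process lies within $Kr+\nu$ of $x_0$. The two points of a Diff call are at most $Kr+\nu$ apart. By Assumptions 2 and 3, the inputs of every Grad call, Diff call and Gaussian initialization satisfy

$$\mathbb E\sum_i\|z_i\|\le V:=n\big(\sigma+G+L(Kr+\nu)+\sqrt{nd}\big).$$

By Markov's inequality and a union bound, with probability at least $1-\delta/4$ every call has

$$\sum_i\|k_i\|\le\Gamma:=\frac{4C_{\rm avg}V}{\delta h}+n\sqrt d.$$

The calls that sum bits always satisfy this bound.

Plain gossip has $\|W^t-\frac1n\mathbf1\mathbf1^T\|\le\lambda^t$. For symmetric $W$ with $\lambda>0$, we instead apply $\mathsf T_t(W/\lambda)/\mathsf T_t(1/\lambda)$, where $\mathsf T_t$ is the Chebyshev polynomial. This takes $t$ rounds and has error at most $1/\mathsf T_t(1/\lambda)\le2(1+\sqrt{1-\lambda})^{-t}$. In both cases the error is at most $2e^{-t/(2\tau_W)}$.

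Take $t_g=\lceil2\tau_W\ln(8n\Gamma)\rceil$. Each node then knows every coordinate of $\sum_ik_i$ to within $1/4$, so rounding recovers it exactly. Induction over the calls proves the lemma. □

### B.2 Proof of Lemma 2

(a) Before rounding, Grad and Diff are unbiased. The variance of Grad is at most $\sigma^2/b$. By the variance formula for compound Poisson sums, that of Diff is

$$\frac1{b^2}\sum_i\frac bn\,\mathbb E\|\nabla F_i(x,\xi)-\nabla F_i(y,\xi)\|^2\le\frac{L^2\|x-y\|^2}b.\tag{5}$$

Each estimate inside a starred call thus has rms error at most $a/12$ before rounding. Both accuracies in use satisfy $\zeta\le a/6$. So each estimate is within $a/3$ of its target with probability at least $3/4$.

By Hoeffding's inequality, more than half of the estimates are this accurate, except with probability $e^{-\Lambda/8}$. The selected ball then has radius at most $2a/3$ and contains an accurate estimate. Its center therefore has error at most $a$. By Taylor's theorem, the error of $\mathrm{Prod}^*(w)$ is at most $(\gamma/8+\rho\nu/2)\|w\|\le\gamma\|w\|/4$.

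(b) For the samples of step $t$, let $\nu\psi(u)$ be the unrounded $\mathrm{Diff}(x+\nu u,x;b_1)$ minus its mean. Then $\psi(0)=0$, and (5) gives $\operatorname{rms}(\psi(u)-\psi(u'))\le L\|u-u'\|/\sqrt{b_1}$.

Put $\omega_t(w)=-\eta\|w\|\psi(w/\|w\|)$ and $\omega_t(0)=0$. For nonzero $w,w'$ with directions $u,u'$,

$$\|w\|\psi(u)-\|w'\|\psi(u')=(\|w\|-\|w'\|)\psi(u)+\|w'\|(\psi(u)-\psi(u')).$$

Since $\|w'\|\|u-u'\|\le2\|w-w'\|$ and $\eta L\le1$, the Lipschitz bound follows. The case $w'=0$ is immediate. The Taylor and rounding errors make up $e_t$, and $\|e_t\|\le\eta(\rho\nu/2+\zeta/\nu)\|w_t\|\le\beta\|w_t\|$. □

### B.3 Proof of Lemma 3

Here $\eta\gamma=1/(\kappa+2)\ge0.8/\kappa$. Let $\tau$ be the time at which Search returns a vector, with $\tau=\infty$ if it does not. With $U_t$ as in Lemma 8, for $t\le\min\{\tau,T\}$ we have

$$w_t=U_tw_0+\sum_{j<t}U_{t-1-j}\big(\omega_j(w_j)+e_j\big).\tag{6}$$

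*The search stops with probability at least $0.45$.* Let $q$ be a unit bottom eigenvector of $M$. Its eigenvalue is at most $-0.8/\kappa$. By Lemma 8(b), the numbers $u_t=\|U_t\|$ increase and satisfy

$$U_tq=u_tq,\qquad u_{t-1-j}u_j\le\sqrt\kappa\,u_t,\qquad u_T\ge\big(1+\sqrt{0.8/\kappa}\big)^T\ge R^2\ge20R.$$

Run a second search, marked by primes, from the reflected vectors $z_i'=z_i-2\langle z_i,q\rangle q$ and with the same samples. The two searches have the same law. We have $\|w_0-w_0'-aq\|\le2\zeta$, where $a=2\langle\bar z,q\rangle\sim\mathcal N(0,4)$. With probability at least $0.92$, $|a|\ge0.2$. Condition on such a choice of the $z_i$ and define

$$D_t=U_t(w_0-w_0')+\sum_{j<\min\{t,\tau,\tau'\}}U_{t-1-j}\big(\omega_j(w_j)-\omega_j(w_j')+e_j-e_j'\big).$$

Then $D_t=w_t-w_t'$ for $t\le\min\{\tau,\tau',T\}$. We claim that

$$\operatorname{rms}(D_t-au_tq)\le0.04|a|u_t\qquad(0\le t\le T).\tag{7}$$

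Assume (7) at all earlier times, so that $\operatorname{rms}(D_j)\le2|a|u_j$ for $j<t$. The initial rounding and the terms $e_j-e_j'$ contribute at most

$$(2\zeta+2T\beta R)u_t\le0.004u_t\le0.02|a|u_t.$$

The stopped noise terms are martingale differences, so their sum has rms at most

$$\Big(\sum_{j<t}\big(2|a|s\,u_{t-1-j}u_j\big)^2\Big)^{1/2}\le2|a|s\sqrt{\kappa T}\,u_t\le0.02|a|u_t.$$

This proves (7). By Chebyshev's inequality, $\|D_T\|\ge|a|u_T/2\ge2R$ with conditional probability at least $0.99$. If neither search stops, then $\|D_T\|<2R$. So at least one stops with probability at least $0.9$, and symmetry gives $\Pr(\tau\le T)\ge0.45$.

*A returned direction is rarely bad.* Let $M_+$ be the positive part of $M$. Let $\Theta$ act as $\arccos(1-m/2)$ on each eigenspace of $M$ with eigenvalue $m>0$, and as zero elsewhere. Lemma 8(a) and the identity $\sin((t-j)\theta)=\operatorname{Im}(e^{\mathrm it\theta}e^{-\mathrm ij\theta})$ give, for every $t$ and every outcome,

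$$\Big\|M_+^{1/2}\sum_{j<t}U_{t-1-j}\omega_j(w_j)\Big\|\le\frac2{\sqrt3}\Big\|\sum_{j<t}e^{-\mathrm ij\Theta}\omega_j(w_j)\Big\|.$$

The sum on the right is a complex martingale. At time $\tau\wedge T$, its second moment is at most $Ts^2R^2$. Also $\|M_+^{1/2}U_t\|\le2/\sqrt3$ for all $t$. Hence (6) gives

$$\mathbb E\|M_+^{1/2}w_{\tau\wedge T}\|\le\frac2{\sqrt3}\big(\sqrt d+\zeta+T\beta R+s\sqrt TR\big)\le\frac{0.024R}{\sqrt\kappa}.$$

By Markov's inequality, this norm exceeds $\sqrt{\eta\gamma}\,R$ with probability at most $0.03$. Thus, with probability at least $0.42$, Search returns $u$ with $\eta(u^THu+2\gamma)=u^TMu\le\eta\gamma$. This is the claim. □

### B.4 Proof of Lemma 4

By (3), $H+\mu I\succeq\frac34\mu I$ and $\eta\mu\ge16/(\kappa+16)\ge16/(3\kappa)$. Hence $M\succeq(4/\kappa)I$, and Lemma 8(a) gives $\|U_t\|\le\sqrt\kappa$. With $w^*=-(H+\mu I)^{-1}g$, the solution of (4) is

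$$w_t=w^*-(U_t-U_{t-1})w^*+\sum_{j<t}U_{t-1-j}\big(\omega_j(w_j)+e_j\big).$$

Let $A=\max_{t\le T}\operatorname{rms}(w_t)$, which is finite by (4). Orthogonality of martingale differences gives

$$A\le3\|w^*\|+\big(s\sqrt{\kappa T}+\beta T\sqrt\kappa\big)A\le3\|w^*\|+0.02A.$$

Therefore $A\le4\|w^*\|$.

Since $w_0=w_{-1}=0$, we have $w_T=\sum_{t<T}(T-t)(w_{t+1}-2w_t+w_{t-1})$. Substitute (4) and write $p_t=\frac{2(T-t)}{T(T+1)}\le\frac2T$. This yields

$$\eta\big(g+(H+\mu I)\bar w\big)=-\frac{2w_T}{T(T+1)}+\sum_{t<T}p_t\big(\omega_t(w_t)+e_t\big).$$

By (3), the rms of the right side is at most

$$A\Big(\frac2{T^2}+\frac{2s}{\sqrt T}+\beta\Big)\le\frac A{200\kappa}\le\frac{\eta\mu\|w^*\|}{100}.$$

With probability at least $3/4$, the residual is therefore at most $\mu\|w^*\|/50$. On this event $\|\bar w-w^*\|\le\|w^*\|/2$, so $\|w^*\|\le2\|\bar w\|$. The residual is then at most $\mu\|\bar w\|/25$. □

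### B.5 Proof of Lemma 5

The vector $g_k$ is a sum of at most $J$ accurate estimates whose targets telescope. Hence $\|g_k-\nabla f(x_k)\|\le\epsilon/16$.

An accepted $u$ has $u^THu\le-\gamma/2$. Averaging Taylor's inequality over the sign bounds the expected change in $f$ by $-\gamma r^2/4+\rho r^3/6=-\gamma r^2/12$.

Any $u$ with $u^THu\le-\gamma$ passes the test in Step 3. Reaching Step 4 without a fault therefore implies $H\succeq-3\gamma I$. Some Solve call then meets the conclusion of Lemma 4, and its output passes the test because $\mu/16+\gamma/4\le\mu/8$. The accepted $w$ satisfies

$$\|g_k+Hw+\mu w\|\le\mu\|w\|/4.\tag{8}$$

If $\|w\|\le r$, then $\nabla^2f(x_k+w)\succeq-4\gamma I\succeq-\epsilon_HI$, and

$$\|\nabla f(x_k+w)\|\le\frac\epsilon{16}+\frac54\mu r+\frac{\rho r^2}2\le\frac\epsilon{16}+\frac{5\epsilon}{16}+\frac\epsilon{128}<\epsilon.$$

Otherwise let $a=r/\|w\|<1$. Taking the inner product with $w$ in (8) gives

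$$\begin{aligned}a\langle g_k,w\rangle+\frac{a^2}2w^THw&\le-\frac34a\mu\|w\|^2-\Big(a-\frac{a^2}2\Big)w^THw\\&\le-\Big(\frac34\mu-3\gamma\Big)a\|w\|^2\le-\frac9{16}\mu r^2=-\frac9{64}\epsilon r.\end{aligned}$$

The error in $g_k$ adds at most $\epsilon r/16$, and the cubic remainder adds at most $\epsilon r/384$. The total is at most $-\epsilon r/16$. □

### B.6 Proof of Lemma 6

For the analysis, freeze the trajectory at $x_k$ in the first iteration that has a fault, returns, or is abandoned. Define $c_k$ from the frozen trajectory for all $k<K$. Whether it takes an escaping step is decided before the sign is drawn, so its escaping increments are martingale differences.

Let $N_e$ and $N_d$ count its escaping and descent steps. Lemma 5 and Assumption 1 give

$$\frac{\gamma r^2}{12}\mathbb EN_e+\frac{\epsilon r}{16}\mathbb EN_d\le\Delta.\tag{9}$$

By (3), $\mathbb E(N_e+N_d)\le12\Delta\rho^2/\gamma^3\le0.12K$. So the trajectory makes $K$ steps with probability at most $1/8$.

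For $k\ge1$, write $x_k-x_{\pi(k)}=A_k+S_k$, where $A_k$ sums the descent increments and $S_k$ sums the escaping increments. Since $\min\{B,y^2\}\le\sqrt B\,y$ for $y\ge0$,

$$c_k\le\frac{\sqrt{2B}\,L\|A_k\|}\epsilon+\frac{2L^2\|S_k\|^2}{\epsilon^2}.$$

Intervals $[\pi(k),k)$ of equal length are disjoint, so each step belongs to at most $J$ of them. It follows that $\sum_k\|A_k\|\le JrN_d$ and, by orthogonality, $\mathbb E\sum_k\|S_k\|^2\le JKr^2$. By (3) and (9),

$$\mathbb E\sum_{k<K}c_k\le B+\frac{23J\sqrt B\Delta L}{\epsilon^2}+JK\kappa^2\le23JN.$$

The budget in Step 1 is thus exceeded with probability at most $1/8$. A run without a fault that avoids both events returns a point. □

## C Proof of Theorem 2

Auxiliary symbols in this section are local. The letter $C$ denotes absolute constants, and matrix variables carry the Frobenius norm. We take $x_0=0$.

### C.1 Two Chains

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Let $\theta=\min\{1/54,\|\chi''\|_\infty^{-1/2}\}$. Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\theta]$ and $1$ on $[2\theta,\infty)$. We use one of two links:

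$$\begin{aligned}\text{gradient link:}\quad&\psi(b',a,b)=\Psi(b')(2+\arctan a),\\ \text{curvature link:}\quad&\psi(b',a,b)=a^2\chi\Big(\frac b{\sqrt{1+a^2}}\Big)\big[1-\chi(a/\theta)\chi(2b')\big].\end{aligned}$$

Both have the following properties.

- (P1) The second and third derivatives of $\psi$ are bounded.
- (P2) $\psi=0$ when $|b'|,|a|\le\theta/4$. Moreover, $\psi$ does not depend on $b$ in the region $|b|\le1/4$.
- (P3) $|\psi|+|b'\partial_{b'}\psi|+|a\partial_a\psi|+|b\partial_b\psi|\le C(1+(a-b)^2)$.

Only (P1) and (P3) for the curvature link need an argument. Up to a smooth term of compact support, this link is $a^2\chi(b/\sqrt{t^2+a^2})$ evaluated at $t=1$. That function is smooth on $\mathbb R^3\setminus\{0\}$ and homogeneous of degree two. This gives (P1), and it bounds the left side of (P3) by $C(1+a^2+b^2)$. On its support, $|b|\le(1+|a|)/2$, which implies $|a|,|b|\le1+2|a-b|$. This gives (P3).

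Let $m$ be a positive multiple of $6$, and split $y\in\mathbb R^{mS}$ into $S$ consecutive blocks of length $m$. Let $\mathbf a_s$ and $\mathbf b_s$ be the unit-norm indicators of the first and last thirds of block $s$. Put

$$a_s=\langle\mathbf a_s,y\rangle,\quad b_s=\langle\mathbf b_s,y\rangle,\quad b_0=1,\quad\psi_s=\psi(b_{s-1},a_s,b_s),\quad\varphi(y)=-\sum_{s=1}^S\psi_s.$$

Define the symmetric matrix $P$ by $y^TPy=\sum_{m\nmid j}(y_{j+1}-y_j)^2$. Write $P=P_1+P_2$, where $P_1$ contains the terms with odd $j$ and $P_2$ those with even $j$. Both have norm at most $2$. On each block, $P$ is a path Laplacian, whose smallest positive eigenvalue is at least $4/m^2$. Consequently,

$$\sum_s(a_s-b_s)^2\le m^2y^TPy.\tag{10}$$

For $Y\in\mathbb R^{mS\times k}$ with first column $y=Ye_1$, define

$$h(Y)=\frac{Am^2}2\langle Y,PY\rangle+\frac1{12}\|Y\|^2+\chi(\|Y\|/R_0)\,\varphi(y).$$

**Lemma 7.** *For a large absolute constant $A\ge1$, any $\tilde\epsilon>0$, and $R_0=C(S+\tilde\epsilon)$ with $C$ large, the following hold.*

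*(a) The last term of $h$ has second and third derivatives of norm at most $C$. Also, $h(0)-\inf h\le CS$.*

*(b) If $\|Y\|\ge R_0/4$, then $\|\nabla h(Y)\|>\tilde\epsilon$.*

*(c) If $\|Y\|<R_0/4$ and $|b_S|\le\theta/32$, then $\|\nabla h(Y)\|>\theta$ for the gradient link, and $\lambda_{\min}(\nabla^2h(Y))\le-1/6$ for the curvature link.*

*Proof.* (a) Links whose indices have the same parity use disjoint orthonormal coordinates. So (P1) bounds the second and third derivatives of $\varphi$ by $C$. By (P2), only the first link contributes near zero. Hence $|\varphi(y)|\le C(1+\|y\|)^2$ and $\|\nabla\varphi(y)\|\le C(1+\|y\|)$.

The cutoff is supported in $\|Y\|\le R_0/2$, and its $j$-th derivative is $O(R_0^{-j})$. The product rule now gives the derivative bounds. Finally, (P3) and (10) give $h\ge-CS$ for large $A$, while $h(0)\le0$.

(b) By (P3) and (10), for large $A$ we have $\langle\nabla h(Y),Y\rangle\ge\|Y\|^2/6-CS$. Divide by $\|Y\|$ and use the choice of $R_0$.

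(c) The cutoff equals one near $Y$. Let $v_s$ be the unit constant vector on block $s$ of the first column. Then $Pv_s=0$ and $\langle v_s,\mathbf a_s\rangle=\langle v_s,\mathbf b_s\rangle=1/\sqrt3$.

For the curvature link, take the first $s\ge1$ with $|b_s|<1/4$. Along $v_s$, we have $\psi_s=a_s^2$ locally, which contributes $-2/3$ to the second derivative of $h$. Link $s+1$, if present, contributes at most $\theta^2\|\chi''\|_\infty/3\le1/3$. The term $\|Y\|^2/12$ contributes $1/6$. The sum is at most $-1/6$.

For the gradient link, take the first $s\ge1$ with $b_s<2\theta$, so that $\Psi(b_{s-1})=1$. On block $s$ of the first column, the gradient of $h$ is

$$g=Zy-t_a\mathbf a_s-t_b\mathbf b_s,\qquad Z=Am^2P+\tfrac16I,\quad t_a=\frac1{1+a_s^2},\quad t_b\ge0.$$

On this block, $\|Z^{-1}\|=6$ and $\|Z^{-1}-6v_sv_s^T\|\le1$. Hence $\mathbf b_s^TZ^{-1}\mathbf a_s\ge1$ and $\mathbf b_s^TZ^{-1}\mathbf b_s\ge1$.

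Suppose that $\|g\|\le\theta$. Then $2\theta>b_s\ge t_a+t_b-6\theta$, so $t_a+t_b\le8\theta$. It follows that $|a_s|\le6(\theta+8\theta)\le1$. But then $t_a\ge1/2>8\theta$, a contradiction. □

Our instances are $f(x)=\alpha\ell^2h(U^{-1}x/\ell)$, where $U:\mathbb R^{mS\times k}\to\mathbb R^d$ is a uniformly random linear isometry and $d=mSk$. We set $\tilde\epsilon=\epsilon/(\alpha\ell)$. Assumptions 1 and 4 hold when

$$C\alpha\ell^2S\le\Delta,\qquad C\alpha/\ell\le\rho.\tag{11}$$

We will ensure $\theta\alpha\ell\ge\epsilon$ for the gradient link, and $\alpha>6\epsilon_H$ for the curvature link. By Lemma 7, any correct output must then satisfy

$$\|Y\|<R_0/4\quad\text{and}\quad|b_S|>\theta/32.\tag{12}$$

### C.2 Revealing the Rotation

For a subspace $E\subset\mathbb R^k$, let $\mathcal L(j,E)$ consist of the matrices whose first $j$ rows lie in $E+\mathbb Re_1$ and whose other rows lie in $E$. Call $E$ *thin* if its orthogonal projector satisfies $\|\Pi_Ee_1\|\le\theta/(32R_0)$. For thin $E$,

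$$Y\in\mathcal L(j,E),\ \|Y\|\le R_0\quad\Longrightarrow\quad\|(y_{j+1},\dots,y_{mS})\|\le\theta/32.\tag{13}$$

List the at most $Q$ queries in an order consistent with their dependencies, and treat the output as one more query point. We generate $U$ as the algorithm runs, starting from $E_0=\{0\}$ and $j_0=0$. Before query $x_t$, the map $U$ is defined on $\mathcal L_{t-1}=\mathcal L(j_{t-1},E_{t-1})$. We then proceed as follows.

1. Choose a unit vector $z\perp U\mathcal L_{t-1}$ with $x_t\in U\mathcal L_{t-1}+\mathbb Rz$.
2. Draw a standard Gaussian matrix $G_t$. Let $U$ map the normalized projection of $G_t$ onto $\mathcal L_{t-1}^\perp$ to $z$.
3. Let $E_t$ be spanned by $E_{t-1}$ and the rows of $G_t$. Choose $j_t\ge j_{t-1}$ and extend $U$ uniformly at random to $\mathcal L_t$.

By construction, $Y_t=U^{-1}x_t/\ell\in\mathcal L(j_{t-1},E_t)$. Below we choose $j_t$ so that the queried gradient at $Y_t$ lies in $\mathcal L_t$ whenever $E_t$ is thin. The true reply is then determined by the part of $U$ already drawn. When the algorithm ends, or $E_t$ ceases to be thin, we complete $U$ uniformly.

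Each step draws a preimage or some images from their conditional law under the uniform measure. Thus the final $U$ is uniform and independent of the algorithm's seed and the samples.

The rows of $G_1,\dots,G_{Q+1}$ span a uniformly random subspace of dimension $(Q+1)mS$. Take

$$k=\lceil10(32R_0/\theta)^2(Q+1)mS\rceil.$$

By Markov's inequality, all $E_t$ are thin with probability at least $0.9$. On this event, (12) and (13) show that the output is wrong if $j_t\le mS-m/3$ for every preceding query. Averaging over the random instance turns a bound on the failure probability into a fixed hard instance.

### C.3 Communication

Use the curvature link if $\epsilon_H\le\sqrt{\rho\epsilon}$, and the gradient link otherwise. Since $\kappa>8$, we have $8\gamma=\min\{\epsilon_H,\sqrt{\rho\epsilon}\}$. Take $\alpha=8\gamma/\theta$, $\ell=C\alpha/\rho$ and $S=\Theta(K)$. These choices satisfy (11) and the condition for (12).

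Let $I_1,I_2$ be the two distant sets of nodes. Define $f_i$ as $f$, but replace $P$ by $nP_1/|I_1|$ on $I_1$, by $nP_2/|I_2|$ on $I_2$, and by zero elsewhere. These functions average to $f$ and have $\rho$-Lipschitz Hessians. Their gradients are $\alpha(8Am^2+C)$-Lipschitz, which permits $m=\Theta(\sqrt\kappa)$.

Let $j$ lie in the middle third of block $s$, and let $E$ be thin. Consider $Y\in\mathcal L(j,E)$ with $\|Y\|\le R_0$. By (13) and (P2), links after $s$ vanish near $Y$, and link $s$ is locally independent of $b_s$. So $\nabla\varphi(y)$ is supported on the first $j$ coordinates. For $\|Y\|>R_0$, the cutoff removes $\varphi$.

The gradients of $\|Y\|^2$ and of the cutoff are multiples of $Y$. Multiplication by $P_2$ preserves $\mathcal L(j,E)$ for odd $j$, and multiplication by $P_1$ preserves it for even $j$. Therefore a local gradient can leave $\mathcal L(j,E)$ only at $I_1$ when $j$ is odd, and only at $I_2$ when $j$ is even.

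The communication rounds divide the execution into periods of local computation. Group these periods $D$ at a time, numbering them $0,\dots,D-1$ within each group. Call a query of node $i$ in period $t$ *late* if $\operatorname{dist}(i,I_1)\le t$, and *early* otherwise.

An early query cannot depend on a late query of the same group. No query of $I_1$ is early, and no query of $I_2$ is late. We may thus order the queries into stages that alternately exclude $I_1$ and $I_2$, with two stages per group.

With fewer than $DSm/6$ rounds, there are at most $Sm/3$ stages. The middle thirds contain exactly $Sm/3$ indices. In increasing order they alternate between odd and even, starting with odd. Let $j_t$ be the $l$-th of these indices throughout stage $l$.

Every gradient then lies in $\mathcal L_t$, and $j_t\le mS-m/3$. The algorithm fails with probability at least $0.9$. Since $Sm=\Theta(K\sqrt\kappa)$, part (a) follows. □

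### C.4 Gradients

We use the smoothed progress indicator of Arjevani et al. [2023]. Set $m=6$ and $\omega(t)=1-\chi(4t/\theta)$, and define

$$\Theta_s=\chi\big(\|(\omega(a_l),\omega(b_l))_{l\ge s}\|\big).$$

For $p\in(0,1]$ and $\xi\in\{0,1\}^S$, obtain $h_\xi$ from $h$ by replacing $\varphi$ with

$$-\sum_s\big(1+(\xi_s/p-1)\Theta_s\big)\psi_s.$$

We use two versions. In the *sampling version*, every sample has independent Bernoulli$(p)$ entries. In the *ownership version*, $p=1/n$ and there is no noise. Each link $s$ then has an independent uniformly random owner, the only node with $\xi_s=1$. In both versions, the average of $h_\xi$ over nodes and samples is $h$.

On the support of $\Theta_s\psi_s$, we have $|a_l|,|b_l|\le\theta/8$ for all $l\ge s$, and $|b_{s-1}|\ge\theta/4$ by (P2). These supports are therefore disjoint. On them, both factors and their first two derivatives are bounded by $C$.

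Consequently, the averages of $\|\nabla h_\xi-\nabla h\|^2$ and $\|\nabla^2h_\xi\|^2$ are at most $C/p$ at every point. After scaling, Assumption 3 holds if $C\alpha^2/p\le L^2$. In the sampling version, Assumption 2 holds if $C\alpha^2\ell^2/p\le\sigma^2$.

Say that link $s$ is *current* when $j_{t-1}=(s-1)m$. If $E_t$ is thin and $\|Y_t\|\le R_0$, then (13) and (P2) imply three facts near $Y_t$:

- Links after $s$ vanish.
- $\Theta_s=1$.
- The terms before $s$ do not depend on blocks $s,\dots,S$.

For larger $\|Y_t\|$, the cutoff removes all links. If the queried function has $\xi_s=0$, term $s$ vanishes and we keep $j_t=j_{t-1}$. Otherwise we set $j_t=sm$ and say that the link is *passed*. Since $P$ has no edges between blocks, the gradient lies in $\mathcal L_t$ in both cases. Once all links are passed, we keep $j_t=mS$.

Replies do not depend on $\xi_s$ before link $s$ becomes current. By a union bound, the link is passed within its first $l$ queries with probability at most $lp$. Hence the expected number of links passed within $\lfloor1/(20p)\rfloor$ queries is at most $S/20$. With probability at least $0.9$ there are fewer than $S/2$ such links, and passing all $S$ links then takes more than $S/(40p)$ queries.

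By Section C.2, an algorithm with at most $S/(40p)$ evaluations in total succeeds with probability at most $0.2$. It remains to choose the scales. The constants below depend on $\Delta,L,\rho,\sigma$.

- **Curvature link, sampling version.** Take $\alpha=7\epsilon_H$, $\ell=C\alpha/\rho$, $p=\Theta(\epsilon_H^2)$ and $S=\Theta(\epsilon_H^{-3})$. All constraints hold for small $\epsilon_H$, and $S/p=\Omega(\epsilon_H^{-5})$.
- **Gradient link, sampling version.** Take $p=\Theta(\epsilon^2)$, $\alpha=\Theta(\sqrt p)$, $\ell=\epsilon/(\theta\alpha)$ and $S=\lfloor\Theta(\sqrt p\,\epsilon^{-2})\rfloor$. Since $\alpha/\ell=O(\epsilon)$, all constraints hold for small $\epsilon$, and $S/p=\Omega(\epsilon^{-3})$.
- **Gradient link, ownership version.** For $n\ge\epsilon^{-2}$, use the same formulas with $p=1/n$. If $S\ge1$, then $S/p=\Omega(\sqrt n\,\epsilon^{-2})$.

Divide these totals by $n$. The per-node budget is also at least one, since the first total is positive. This covers the last case when $S=0$, because then $\epsilon^{-2}/\sqrt n=O(1)$. For $n<\epsilon^{-2}$, that term is dominated by $\epsilon^{-3}/n$. Part (b) follows. □

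## D Auxiliary Lemma

**Lemma 8.** *Let $M$ be symmetric with $\|M\|\le1$. Define $U_{-1}=0$, $U_0=I$ and $U_{t+1}=(2I-M)U_t-U_{t-1}$.*

*(a) On an eigenspace with eigenvalue $m>0$, we have $U_t=\sin((t+1)\theta)/\sin\theta$, where $\theta=\arccos(1-m/2)$. Both $\sqrt m/\sin\theta$ and $|U_t-U_{t-1}|$ are at most $2/\sqrt3$.*

*(b) Suppose that the smallest eigenvalue is $-m<0$, with eigenvector $q$. Then $u_t=\|U_t\|$ is increasing, $U_tq=u_tq$, and $u_t\ge(1+\sqrt m)^t$. Moreover, $u_{t-1-j}u_j\le u_t/(2\sqrt m)$ for $0\le j<t$.*

*Proof.* (a) The formula follows by induction. The bounds follow from $\sin^2\theta=m(1-m/4)$, from $U_t-U_{t-1}=\cos((t+\frac12)\theta)/\cos(\theta/2)$, and from $\cos^2(\theta/2)=1-m/4$.

(b) For an eigenvalue $-m<0$, define $\phi>0$ by $\cosh\phi=1+m/2$. Induction gives

$$U_t=\frac{\sinh((t+1)\phi)}{\sinh\phi}=\sum_{l=0}^t\cosh((t-2l)\phi).$$

This increases in both $t$ and $\phi$, and it is at least $\max\{t+1,e^{t\phi}\}$. On nonnegative eigenvalues, $|U_t|\le t+1$. So the norm of $U_t$ is attained at $q$. The remaining claims follow from $\sinh\phi\ge\sqrt m$, from $e^\phi\ge1+\sinh\phi$, and from $2\sinh a\sinh b\le\sinh(a+b)$ for $a,b\ge0$. □
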